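# Worst-Case Label Erasure via Within-Class Mixing in Partial Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling-based shift correction (IS²C) addresses partial domain adaptation by training on a sampling domain, whose points are convex combinations of two source points of the same class. We ask how much label information this domain must retain. We consider two equally weighted classes whose supports lie in the Euclidean unit ball at distance at least $\delta$, and take the worst case over distributions and dimensions. The best classifier on the sampling domain has a dimension-free advantage over guessing, for every $\delta>0$, if and only if the law of the mix-ratio has $0$ or $1$ in its support. If that support is at distance $\tau$ from $\{0,1\}$, the critical margin lies between $\tau/105$ and $4\tau$. For $\mathrm{Beta}(\alpha,\alpha)$ mixing the guarantee is positive but not polynomial in $\delta$. For every fixed $\alpha>0$ and all sufficiently small $\delta$, it lies between $\exp(-5\alpha\delta^{-2}\log(1/\delta))$ and $\exp(-\delta^{-1/25})$.

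**Index Terms.** Partial domain adaptation, within-class mixup, Bayes error, margin, coset coding.

## I. Introduction

A classifier is often trained on one population and deployed on another. In partial domain adaptation (PDA), the unlabeled target domain contains only some of the classes of the labeled source domain. The usual remedy gives small weights to the source classes that appear to be absent [2].

Guo et al. [1] replace weighting by sampling. Their IS²C method draws a class according to the target proportions, draws two source points from it, and trains on a convex combination of the two. The mix-ratio is fixed in their theory and follows $\mathrm{Beta}(0.2,0.2)$ in their implementation. Mixing is intended to make classes more compact and to reduce their overlap. Their Proposition 1 says that mixing does not increase the error of a model with convex outputs, and they expect a similar conclusion for non-convex models.

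Probabilities that are all convex and sum to one are all affine, so that proposition leaves general models open. A more basic question is also open:

> If the source classes are separated by a margin, must any classifier at all be able to tell them apart in the sampling domain?

Since IS²C mixes high-dimensional features, we seek an answer that does not depend on the dimension. For Beta mixing there is a natural guess. A fraction at least of order $\delta^\alpha$ of the mixed points stays within $\delta/4$ of a parent, which suggests an advantage of that order. The guess is false, because mixtures from the other class can imitate these points almost exactly.

For two equally weighted classes at distance $\delta$ in the unit ball, we make three contributions.

1. We prove a dimension-free lower bound on the advantage whenever the mix-ratio has positive probability of being closer than $\delta/4$ to an endpoint.
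2. We show that this condition is necessary up to a constant factor. Every fixed ratio in $(0,1)$ can make classes with a dimension-independent margin exponentially close in total variation.
3. We show that, for every $\alpha>0$, the worst-case advantage under Beta mixing is $\exp(-\delta^{-\Theta(1)})$ as $\delta\to0$. We do not determine the exact power of $\delta$.

Section II reviews earlier work, Section III states the results, and Section IV describes the constructions. Section V concludes. All proofs are in the Supplementary Material below.

## II. Related Work

Interpolation within a class goes back to SMOTE [3]. It reappears in selective versions of mixup [4], [5], whose benefits under distribution shift come partly from resampling [6]. Much of the theory of mixup treats it as a regularizer [7], [8].

The closest work concerns conflicts between mixed and original points. Guo, Mao and Zhang [9] call these conflicts manifold intrusion. Chidambaram et al. [10] give collinear datasets on which mixup misclassifies training points, and a non-collinearity condition that prevents this. They also show that a generic finite sample is determined by its midpoints. These works do not bound the statistical distance between the mixed class distributions. Our lower bound allows arbitrary collinearity, and our counterexamples defeat all classifiers at once.

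Distinct laws with unbounded support can have the same convolution square [11, Ch. XV], and Gaussian noise can hide a lattice coset [12]. These are precedents for erasure at a fixed ratio. They do not treat Beta mixing, where the second parent can have arbitrarily small weight.

Our proofs borrow coset coding for wiretap channels [13], [14], the beta–gamma change of variables [15], and recursive distributional equations [16]. The lower bound is in the spirit of the slicing arguments behind the dentability index [17]. The additional idea is a signed telescoping construction that cancels small mix-ratios while preserving a strict margin.

## III. Label Erasure: Theoretical Analysis

We study a favorable PDA setting. Two shared classes have target proportions $1/2$, and their conditional laws $P_+,P_-$ are the same in both domains. The proportions are known, so outlier classes are never sampled. A model $f:\mathbb R^d\to[0,1]$ gives the probability of predicting $+$. As in [1], $\varepsilon_t(f)$ and $\varepsilon_c(f)$ are its error probabilities on the target and sampling domains.

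### A. Margin-based Framework

**Definition 1 (Mixed Class).** Let $\pi$ be a law on $[0,1]$. Then $MP$ is the law of $(1-\theta)X_1+\theta X_2$, where $\theta\sim\pi$ and $X_1,X_2\sim P$ are independent. Put
$$\theta_*=\min(\theta,1-\theta),\qquad \tau=\operatorname{ess\,inf}\theta_*.$$

Symmetrizing $\pi$ about $1/2$ changes none of these objects, so we assume that $\pi$ is symmetric. The Bayes error of the sampling domain is
$$\min_f\varepsilon_c(f)=\tfrac12\big(1-\mathrm{TV}(MP_+,MP_-)\big).$$

**Definition 2 (Retained Advantage).** For $0<\delta\le2$, a pair $(P_+,P_-)$ is *$\delta$-separated* if its supports lie in the closed Euclidean unit ball at distance at least $\delta$. Let $\Gamma_\pi(\delta,d)$ be the infimum of $\mathrm{TV}(MP_+,MP_-)$ over such pairs in $\mathbb R^d$, and let $\Gamma_\pi(\delta)=\inf_d\Gamma_\pi(\delta,d)$.

For a $\delta$-separated pair, the $1/\delta$-Lipschitz model $\min\{1,\operatorname{dist}(x,\operatorname{supp}P_-)/\delta\}$ has zero target error. Any Bayes error on the sampling domain is therefore created by mixing.

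### B. Bayes Error Analysis

**Theorem 1.** Let $0\le\theta_0<\delta/4$ and suppose that $p=\Pr(\theta_*\le\theta_0)>0$. Then
$$\Gamma_\pi(\delta)\ \ge\ p\Big(\frac p{2-p}\Big)^{\lfloor(\delta-4\theta_0)^{-2}\rfloor}.$$

Counting the points that stay near a parent gives only $2p-1$, which is vacuous for $p\le1/2$. Theorem 1 shows that any positive $p$ suffices. The next result shows that some mass near the endpoints is needed.

**Theorem 2.** There are absolute constants $C,c>0$ such that, for every $\pi$ with $\tau>0$ and every $d$,
$$\Gamma_\pi(\tau/105,d)\le Ce^{-cd}.$$

Applying Theorem 1 with $\theta_0\in(\tau,\delta/4)$ now gives a characterization.

**Corollary 1.** For every mixing law, $\Gamma_\pi(\delta)=0$ when $\delta\le\tau/105$, and $\Gamma_\pi(\delta)>0$ when $\delta>4\tau$. In particular, $\Gamma_\pi$ is positive at all margins if and only if the support of $\pi$ meets $\{0,1\}$.

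Thus the fixed ratios in $(0,1)$ analyzed in [1] differ qualitatively from the Beta ratios used in its algorithm. Only the latter give a dimension-free guarantee at every margin. Our main theorem shows how small that guarantee is.

**Theorem 3.** Let $\pi=\mathrm{Beta}(\alpha,\alpha)$ with $\alpha>0$. For all $\delta\le\delta_0(\alpha)$,
$$\exp\big(-5\alpha\,\delta^{-2}\log(1/\delta)\big)\ \le\ \Gamma_\pi(\delta)\ \le\ \exp\big(-\delta^{-1/25}\big).$$
The upper bound already holds in some dimension $d\le1/\delta$.

Even at $\alpha=0.2$, a model can therefore be perfect on the unmixed classes while every model has sampling error at least $\frac12(1-e^{-\delta^{-1/25}})$. This also limits what can be learned about the target.

**Proposition 1.** Let $\eta=\mathrm{TV}(MP_+,MP_-)$. Suppose that a learner receives only the unlabeled target law and $m$ independent labeled points from the sampling domain. On one of the problems $(P_+,P_-)$ and $(P_-,P_+)$, its expected target error is at least $(1-m\eta)/2$.

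For a separated pair, one unmixed labeled point distinguishes these two problems. Proposition 1 concerns the population sampling domain. It is not a lower bound for the full implementation in [1], which reuses a finite source sample and also uses unmixed points for initialization and alignment.

## IV. Label Erasure: The Construction

### A. Coset-based Encoding

We store a bit in a codeword and attach noise to every point. A point's own noise leaves the bit readable, while the additional noise from a mixing partner conceals it.

A *$q$-random set* contains each element of $[N]$ independently with probability $q$. Given $\mathcal C_+,\mathcal C_-\subset\{\pm1\}^N$, a set $E\subset[N]$ *conceals* if some word of $\mathcal C_+$ and some word of $\mathcal C_-$ agree outside $E$. We write $\circ$ for the coordinatewise product and $h_2$ for binary entropy in bits. The next two lemmas are versions of standard wiretap arguments [13], [14].

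**Lemma 1.** Let $0<q_0<q_1<1$ and $\Delta=q_1-q_0$. Let $\nu\in[0,1/2]$ satisfy $h_2(\nu)\le\Delta/2$, and assume $\kappa:=5e^{-\Delta^2N/32}<1$. There are a subgroup $\mathcal C_+$ of $\{\pm1\}^N$ and a different coset $\mathcal C_-$ such that each of the following has probability at least $1-\kappa$:

- (a) for $q\ge q_1$, a $q$-random set conceals;
- (b) for $q\le q_0$, a $q$-random set does not conceal, even after any set of at most $\nu N$ coordinates is added.

**Lemma 2.** With this code, let $\sigma$ be a uniform sign and let $u$ be uniform on $\mathcal C_\sigma$. Let $U$ be uniform on $[-1,1]^N$, and let $\Xi$ be side information, with $(\sigma,u)$, $U$ and $\Xi$ independent. Suppose that $\beta_1,\dots,\beta_N\ge0$ are i.i.d. functions of $\Xi$ with $\mathbb E(1-1/\beta_i)_+\ge q_1$, where $1/0=\infty$. Then
$$\big|\mathbb E[\sigma\,\Phi(u+\beta\circ U,\Xi)]\big|\le\kappa\qquad\text{whenever }|\Phi|\le1.$$
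Equivalently, the two laws of $(u+\beta\circ U,\Xi)$ given $\sigma$ are within $\kappa$ in total variation.

These lemmas suffice for Theorem 2. For Beta mixing they leave the partners of very small weight, which conceal nothing.

### B. Telescoping Weights

To handle those partners, we build into each point $n$ independent copies of the same random construction. An actual mixing partner then looks like one more built-in copy. A point with $n$ moderate copies that receives a small partner has the same form as a point with one small copy that receives a moderate partner. We give these points opposite labels, so that their contributions cancel, and we iterate.

For a large integer $n$, put
$$b=n^{-10},\quad a=n^{-13},\quad \phi=n^{-7},\quad N=n^{16},\quad \lambda(dt)=t^{\alpha-1}dt.$$
The *load* of a weight $t>0$ is
$$L(t)=(1-a/t)_++2n^2(1-b/t)_+,$$
and the load of a list is the sum over its entries. Define nested windows
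$$W_k=\big[\,b/n+kb/n^2,\ b-kb/n^2\,\big],\qquad 0\le k\le n.$$
On $W_0$ we have $1-n^{-2}\le L\le1$. For $0\le k\le n+1$, let
$$D_k=\Big\{(t_0,\dots,t_{k-1})\in(0,\infty)^k:\ t_i\notin W_i\text{ and }\sum_{j\le i}L(t_j)\le i+1\text{ for all }i<k\Big\},$$
where $D_0$ consists of the empty list. Finally, put
$$\Omega_k=D_k\times W_{k+1}\times\dots\times W_n\subset(0,\infty)^n\quad(0\le k\le n),\qquad \omega=\sum_{k=0}^n\lambda^n(\Omega_k).$$

**Lemma 3.** For $n\ge n_0(\alpha)$, the following hold.

- (a) Every list in $\Omega_k$ has load at most $n$ and entries at most $b(1+1/n)$.
- (b) Let $k<k'$. A list in $\Omega_k$ has at least $n-k$ entries in $W_{k+1}$. A list in $\Omega_{k'}$ has at most $n-k-1$ entries in $W_k$.
- (c) Let $\Psi$ be symmetric and measurable on $(0,\infty)^{n+1}$, with $|\Psi|\le(1+\sum_jt_j)^{-2\alpha}$. Suppose that this bound holds with an extra factor $\kappa$ on lists of load at least $n+1-2/n$. Then
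$$\frac1\omega\Big|\sum_{k=0}^n(-1)^k\int_{\Omega_k\times(0,\infty)}\Psi\,d\lambda^{n+1}\Big|\le\kappa\,\mathrm B(\alpha,\alpha)+e^{-3n}.$$

Part (a) keeps the encoded bit readable, part (b) separates different levels $k$, and part (c) gives the cancellation.

### C. Generating Algorithm

Take the code of Lemma 1 with $\nu=0$ and
$$q_0=\phi\,(L(1)+n+\tfrac14),\qquad q_1=\phi\,(L(1)+n+\tfrac34).$$
Then $\kappa=5e^{-n^2/128}$.

**Algorithm 1 (Classes for Beta mixing).**

1. At every node of the infinite $n$-ary tree, independently draw the following four objects:
   - a level $k$ and a list $\mathbf t\in\Omega_k$, with joint law $\mathbf 1_{\Omega_k}\,d\lambda^n/\omega$;
   - a uniform sign $\sigma$ together with a uniform word $u\in\mathcal C_\sigma$;
   - a vector $U$ uniform on $[-1,1]^N$;
   - a vector $A$ with $N$ i.i.d. entries, equal to $1/a$ with probability $\phi$, to $1/b$ with probability $2n^2\phi$, and to $0$ otherwise.
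2. Place the entries of each node's list on the edges to its children. Let $w_v$ be the product of the edge weights from the root to $v$.
3. Put $\zeta_v=(1,\ u_v+A_v\circ U_v,\ A_v)$ and $\xi=(s,V,\Lambda)=\sum_vw_v\zeta_v$.
4. Output $X=(V,\Lambda)/s\in\mathbb R^{2N}$ with label $Y=(-1)^k\sigma$, using the root's $k$ and $\sigma$.

Let $\tilde P_\pm$ be the law of $X$ given $Y=\pm1$, after reweighting by $s^{-\alpha}/\mathbb Es^{-\alpha}$. The classes of Theorem 3 are obtained by discarding an event of probability $e^{-\Omega(n^2)}$ and rescaling.

## V. Conclusion

For balanced, separated classes in the unit ball, the distance from the mix-ratio's support to $\{0,1\}$ determines, up to constants, the margin needed for a dimension-free guarantee. Beta mixing gives such a guarantee at every margin, but it is exponentially small in a power of $1/\delta$ for every $\alpha$.

These are worst-case results, and they do not dispute the benchmark gains in [1]. They show that explaining those gains requires more than separation of the classes. The exact power of $1/\delta$ in Theorem 3 remains open.

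## Supplementary Material

### A. Proof of Theorem 1

Fix a $\delta$-separated pair. Put $\eta=\mathrm{TV}(MP_+,MP_-)$ and $\gamma=\delta-4\theta_0$. Let $Z_\pm$ be a mixed point of class $\pm$, and let $\mathcal E=\{\theta_*\le\theta_0\}$. Let $S_\pm$ be the closed $2\theta_0$-neighborhood of $\operatorname{supp}P_\pm$. These two sets are disjoint, and $Z_\pm\in S_\pm$ on $\mathcal E$.

Define $G(r)=\sum_\pm\Pr(\mathcal E,\ \|Z_\pm\|^2\ge r)$. By the definition of $\eta$,
$$G(r)\le2\eta+\sum_\pm\Pr\big(Z_\mp\in S_\pm,\ \|Z_\mp\|^2\ge r\big).\tag{1}$$

Condition on parents $x_1,x_2\in\operatorname{supp}P_-$. They contribute to the sum in (1) only if their segment contains a point $z\in S_+$ with $\|z\|^2\ge r$. Their conditional contribution is at most $1-p$, because $Z_-\notin S_+$ on $\mathcal E$.

Both parents are at distance at least $\delta-2\theta_0$ from $z$, in opposite directions. One of them, say $x_1$, satisfies $\langle z,x_1-z\rangle\ge0$. With probability $p/2$ we have $\theta\le\theta_0$. Then $Z_-$ lies between $z$ and $x_1$, at distance at least $\gamma$ from $z$. Hence $\mathcal E$ holds and $\|Z_-\|^2\ge r+\gamma^2$.

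The same argument applies to the other class, so
$$G(r)\le2\eta+\rho\,G(r+\gamma^2),\qquad\rho=2(1-p)/p.$$
Now $G(0)=2p$, and $G(r)=0$ for $r>1$. Iterating with $J=\lfloor\gamma^{-2}\rfloor$ gives
$$p\le\eta\sum_{j=0}^J\rho^j\le\eta(1+\rho)^J.$$
Since $1+\rho=(2-p)/p$, the theorem follows. ∎

### B. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $r=\lceil(q_1-\Delta/4)N\rceil$, and let $H$ be a uniform $r\times N$ matrix over $\mathbb F_2$. Put
$$\mathcal C_+=\{(-1)^y:Hy=0\},\qquad\mathcal C_-=\{(-1)^y:Hy=e_1\}.$$
A set $E$ conceals exactly when $Hy=e_1$ for some $y$ supported in $E$.

For fixed $E$, the columns indexed by $E$ fail to span $\mathbb F_2^r$ with probability at most $2^{r-|E|}$. At most $2^{|E|+h_2(\nu)N}$ vectors have no more than $\nu N$ ones outside $E$, and each solves $Hy=e_1$ with probability at most $2^{-r}$.

By Hoeffding's inequality, each one-sided deviation of $|E|$ by $\Delta N/8$ has probability at most $e^{-\Delta^2N/32}$. Averaged over $H$, the failure probabilities of (a) at $q_1$ and of (b) at $q_0$ therefore sum to at most
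$$2e^{-\Delta^2N/32}+3\cdot2^{-\Delta N/8}\le\kappa.$$
Fix an $H$ for which this bound holds. Since $\kappa<1$, some set conceals, so $\mathcal C_-$ is nonempty. Concealing is monotone in $E$, which covers the other values of $q$. ∎

*Lemma 2.* Given $\Xi$, generate each output coordinate independently as follows. With probability $(1-1/\beta_i)_+$, put $i$ in $E$ and output a uniform point of $[1-\beta_i,\beta_i-1]$. Otherwise output a uniform point of the rest of $[u_i-\beta_i,u_i+\beta_i]$, or $u_i$ itself if $\beta_i=0$.

This produces the correct law and uses $u$ only outside $E$. The pair $(E,\Xi)$ is independent of $(\sigma,u)$, and $E$ is $q$-random with $q\ge q_1$.

If $E$ conceals, multiplication by a word equal to $1$ outside $E$ maps $\mathcal C_+$ onto $\mathcal C_-$. The restriction of $u$ to $E^c$ is then independent of $\sigma$, so the conditional expectation given $(E,\Xi)$ vanishes. The remaining event has probability at most $\kappa$. ∎

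We will use two further facts.

**Several noises.** Suppose that each coordinate of $u$ receives several independent uniform noises, whose amplitudes are independent of the uniform variables and of $(\sigma,u)$. Select a noise of largest amplitude $\beta_i$ in each coordinate. Put everything except $(\sigma,u)$ and the selected uniform variables into $\Xi$. The selected variables remain uniform and independent of $\Xi$, so the sum has the form required by Lemma 2.

**Discarding a rare event.** Coupling the parents gives
$$\mathrm{TV}(MP,MP')\le2\,\mathrm{TV}(P,P').\tag{2}$$

### C. Proof of Theorem 2

Let $N=\lfloor d/2\rfloor$, which we may assume is large. Apply Lemma 1 with $q_0=0.5$, $q_1=0.7$ and $\nu=0.01$, noting that $h_2(0.01)<0.1$. Then $\kappa=5e^{-N/800}$.

Let $\tilde P_\pm$ be the law of
$$X=\big(u+(20/\tau)A\circ U,\ 2A\big),$$
where $u$, $A$ and $U$ are independent and uniform on $\mathcal C_\pm$, $\{0,1\}^N$ and $[-1,1]^N$. Since $\tau\le1/2$, we have $\|X\|\le21\sqrt N/\tau$.

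*Erasure.* Fix $\theta\in[\tau,1-\tau]$, and divide the mixture by the weight of one parent. In every coordinate where either parent has $A_i=1$, the chosen parent's word receives uniform noise of amplitude at least $20$. Thus
$$\mathbb E(1-1/\beta_i)_+\ge\tfrac34\cdot\tfrac{19}{20}>q_1.$$
By Lemma 2, changing that parent's class changes the mixed law by at most $\kappa$. Changing the parents in turn and averaging over $\theta$ gives $\mathrm{TV}(M\tilde P_+,M\tilde P_-)\le2\kappa$.

*Margin.* Condition each class on the event that $E=\{i:A_i=1\}$ has the property in Lemma 1(b). The words of two points from opposite classes then differ at more than $N/100$ coordinates outside the first point's set $E$.

At each such coordinate, one block of the two points differs by $2$. It is the second block if the second point has $A_i=1$, and the first block otherwise. The distance is therefore at least $\sqrt N/5$.

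Rescaling to the unit ball gives margin $\tau/105$. By (2), the conditioned mixed laws are within $6\kappa$ of each other. ∎

### D. Proof of Lemma 3

(a) The load of a list in $\Omega_k$ is at most $k+(n-k)$. Every entry of a list in $D_k$, including the case $k=n+1$, satisfies $2n^2(1-b/t)\le n+1$. For $n\ge3$, this implies $t\le b(1+1/n)$. Entries in a window are at most $b$.

(b) The windows decrease, so the last $n-k$ entries of a list in $\Omega_k$ lie in $W_{k+1}$. The entries $t_0,\dots,t_k$ of a list in $\Omega_{k'}$ all lie outside $W_k$.

(c) By symmetry, insert the free variable in position $k$. Partition $D_k\times(0,\infty)$ into $D_k\times W_k$, $D_{k+1}$ and a remainder $K_k$. On $K_k$ we have $\sum_{j\le k}L(t_j)>k+1$. Define
$$I_k=\int_{D_k\times W_k\times\dots\times W_n}\Psi\,d\lambda^{n+1},\qquad J_k=\int_{K_k\times W_{k+1}\times\dots\times W_n}\Psi\,d\lambda^{n+1},$$
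where $I_{n+1}$ is the integral over $D_{n+1}$. The $k$th integral in the lemma equals $I_k+I_{k+1}+J_k$, so the alternating sum is
$$I_0+\sum_{k=0}^n(-1)^kJ_k+(-1)^nI_{n+1}.$$

The lists in $I_0$ and in every $J_k$ have load at least $n+1-2/n$. The domains of $I_0$ and $J_0$ are disjoint, and $\int_0^\infty(1+t)^{-2\alpha}\lambda(dt)=\mathrm B(\alpha,\alpha)$. Hence
$$|I_0|+\sum_k|J_k|\le\kappa\,\omega\,\mathrm B(\alpha,\alpha).$$

Let $R=(0,b(1+1/n)]\setminus W_n$. Then $|I_{n+1}|\le\lambda(R)^{n+1}$, while $\omega\ge\lambda^n(\Omega_0)\ge\lambda(W_n)^n$. Finally, $\lambda(R)\to0$ and
$$\frac{\lambda(R)}{\lambda(W_n)}=\frac{(2/n)^\alpha+(1+1/n)^\alpha-(1-1/n)^\alpha}{(1-1/n)^\alpha-(2/n)^\alpha}\longrightarrow0.$$
Thus $|I_{n+1}|/\omega\le e^{-3n}$ for large $n$. ∎

### E. Proof of Theorem 3

For the lower bound, apply Theorem 1 with $\theta_0=\delta/8$. Since $p\ge c_\alpha\delta^\alpha$,
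$$\log\frac1{\Gamma_\pi(\delta)}\le(1+4\delta^{-2})\log\frac2p\le(4\alpha+o(1))\,\delta^{-2}\log\frac1\delta.$$

For the upper bound, run Algorithm 1 with $n$ large. Variables without a node index belong to the root.

**Step 1: basic properties.** By Lemma 3(a), generation $j$ has total weight at most $(2n^{-9})^j$. The series defining $\xi$ therefore converges, and
$$1\le s\le1+O(n^{-9}).\tag{3}$$
Since $1/a=n^{13}$, generations $2,3,\dots$ together contribute $O(n^{-5})$ to each coordinate of $V$ and $\Lambda$. As $X$ is a convex combination of the vectors $(u_v+A_v\circ U_v,A_v)$, we also have $\|X\|\le2n^{21}$.

The tree structure gives
$$\xi=\zeta+\sum_{j=1}^nt_j\xi_j,\tag{4}$$
where the $t_j$ are the entries of the root's list. The $\xi_j$ are independent copies of $\xi$, independent of the root variables. The amplitudes satisfy
$$\mathbb E\big(1-1/(tA_i)\big)_+=\phi L(t),\qquad\Pr(A_i\ne0)=O(n^{-5}).\tag{5}$$

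**Step 2: mixing adds one child.** Put $c_0=\mathbb Es^{-\alpha}\ge2^{-\alpha}$. The label $Y$ is uniform and independent of $s$. Let primes denote an independent copy, and fix a measurable $f$ with $|f|\le1$. We have
$$\mathbf 1_{Y=Y'=1}-\mathbf 1_{Y=Y'=-1}=\tfrac12(Y+Y').$$
By the symmetry of $\pi$, it follows that
$$T:=\int f\,d(M\tilde P_+-M\tilde P_-)=\frac4{c_0^2}\,\mathbb E\big[Y(ss')^{-\alpha}f\big((1-\theta)X+\theta X'\big)\big].$$

Substitute $\theta=ts'/(s+ts')$ with $t>0$. Then
$$(ss')^{-\alpha}\big(\theta(1-\theta)\big)^{\alpha-1}d\theta=(s+ts')^{-2\alpha}\lambda(dt),$$
and the mixed point is $(V+tV',\Lambda+t\Lambda')/(s+ts')$. Define $F(s,V,\Lambda)=s^{-2\alpha}f((V,\Lambda)/s)$ and
$$\Psi(t_0,\dots,t_n)=\mathbb E\Big[\sigma\,F\Big(\zeta+\sum_{j=0}^nt_j\xi_j\Big)\Big],$$
with $n+1$ independent copies $\xi_j$, independent of $(\sigma,\zeta)$. In $\xi+t\xi'$, the partner $\xi'$ has the same law as each child in (4). Therefore
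$$T=\frac4{c_0^2\,\mathrm B(\alpha,\alpha)\,\omega}\sum_{k=0}^n(-1)^k\int_{\Omega_k\times(0,\infty)}\Psi\,d\lambda^{n+1}.\tag{6}$$

**Step 3: erasure.** The function $\Psi$ is symmetric, and its integrand is bounded by $(1+\sum_jt_j)^{-2\alpha}$.

Fix a list of load at least $n+1-2/n$. Apply Lemma 2 to the noises of $\zeta$ and of the roots of $\xi_0,\dots,\xi_n$, so that
$$\beta_i=\max(A_i,t_0A_{0,i},\dots,t_nA_{n,i}).$$
For nonnegative numbers, $\max_jx_j\ge\sum_jx_j-\sum_{j<l}\min(x_j,x_l)$. With (5), this gives
$$\mathbb E(1-1/\beta_i)_+\ge\phi\,(L(1)+n+1-2/n)-O(n^{-8})\ge q_1.$$
Hence $|\Psi|\le\kappa(1+\sum_jt_j)^{-2\alpha}$ on such lists. Lemma 3(c) and (6) now yield
$$\mathrm{TV}(M\tilde P_+,M\tilde P_-)\le C_\alpha(\kappa+e^{-3n}).\tag{7}$$

**Step 4: a good event.** Put $\epsilon=n^{-4}$, and let $\mathcal T$ consist of the root and its children. Define
$$E=\Big\{i:\ \sum_{v\in\mathcal T}w_vA_{v,i}(1-u_iU_{v,i})>2-3\epsilon\Big\}.$$
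Given the root's list and word, $E$ is a $q$-random set for some $q$.

Two or more nodes of $\mathcal T$ have nonzero amplitude at $i$ with probability $O(n^{-8})$. If exactly one does, with $w_vA_{v,i}=\beta$, then $i\in E$ with conditional probability
$$\big(1-(1-\tfrac32\epsilon)/\beta\big)_+\le(1-1/\beta)_++\tfrac32\epsilon.$$
By (5) and Lemma 3(a),
$$q\le\phi\,(L(1)+n)+O(n^{-8})\le q_0.$$

Call $i$ *private* to a child $v$ if $A_{v,i}=1/b$ and all other nodes of $\mathcal T$ have amplitude zero there. This has probability $(2n^2+o(1))\phi$. Call $i$ *exceptional* if some child has amplitude $1/a$ there, or if two children have nonzero amplitude there. This has probability at most $2n\phi$.

Call a realization *good* if:

- $E$ does not conceal;
- each child has between $(2n^2-1)\phi N$ and $(2n^2+1)\phi N$ private coordinates;
- at most $3n\phi N$ coordinates are exceptional.

Since $N\phi^2=n^2$, Lemma 1(b) and Hoeffding's inequality show that a realization is good with probability $1-e^{-\Omega(n^2)}$.

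**Step 5: margin.** Take two good realizations $X=(x,z)$ and $X'=(x',z')$ with $\|X-X'\|<\epsilon/2$. We show that their labels agree.

*The encoded bits agree.* Expanding the definition of $\xi'$ gives $\Lambda'_i+u'_iV'_i\ge2-s'$. By (3),
$$z'_i+u'_ix'_i\ge1-\epsilon\qquad\text{for all }i.$$
For $i\notin E$, Step 1 gives $\Lambda_i-u_iV_i\le-1+(2-3\epsilon)+O(n^{-5})$, and hence
$$z_i-u_ix_i\le1-2\epsilon.$$
If $u'_i=-u_i$, these bounds force $|x_i-x'_i|+|z_i-z'_i|\ge\epsilon$, which is impossible. So $u$ and $u'$ agree outside $E$. Because $E$ does not conceal, $\sigma=\sigma'$.

*The levels agree.* By Step 1, every non-exceptional coordinate falls into one of three cases:

- it is private to a child $v$, and $bz_i=w_v+O(bn^{-5})$;
- all nodes of $\mathcal T$ have amplitude zero, and $bz_i=O(bn^{-5})$;
- the root has nonzero amplitude, and $bz_i\ge1/2$.

Suppose that $k<k'$. By Lemma 3(b), at least $n-k$ children of $X$ have weights in $W_{k+1}$. At each of their private coordinates, $bz'_i$ is within $O(bn^{-4})$ of $W_{k+1}$.

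The endpoints of consecutive windows are $bn^{-2}$ apart. In $X'$, such a coordinate must therefore be exceptional, or private to a child with weight in $W_k$. There are at most $n-k-1$ such children. Counting coordinates gives
$$(n-k)(2n^2-1)\le(n-k-1)(2n^2+1)+3n,$$
which is false for $n\ge3$. By symmetry $k=k'$, and so $Y=Y'$.

**Step 6: conclusion.** Condition both reweighted classes on being good, and divide their points by $2n^{21}$. By Step 5, the resulting pair is $(n^{-25}/4)$-separated in dimension $2n^{16}$.

The reweighting factor is at most $2^\alpha$, so conditioning changes each class by at most $e^{-\Omega(n^2)}$ in total variation. By (2) and (7), the mixed laws are within $e^{-2n}$ for large $n$.

Take $n=\lfloor(4\delta)^{-1/25}\rfloor$. Then the margin is at least $\delta$ and the dimension is at most $1/\delta$. For small $\delta$ we also have $2n\ge\delta^{-1/25}$. ∎

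### F. Proof of Proposition 1

The two problems have the same unlabeled target law. Their labeled sampling laws are at total variation distance $\eta$, so the learner's two output laws are within $m\eta$. The target errors of any fixed model on the two problems sum to one. The learner's expected errors therefore sum to at least $1-m\eta$. ∎
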